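# Exact Euclidean Matching and Moat Packing for Random Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe a deterministic algorithm which constructs a minimum-length perfect matching of $n$ points, together with a packing of disks and moats whose total width equals the length of the matching. For independent uniform points in the unit square, its expected running time with unit-cost real arithmetic is $n^{6/5}\log^{O(1)}n$. To our knowledge, the best previous bound was $n^{3/2}\log^{O(1)}n$, even for random points. In any fixed dimension $d\ge2$ the expected time is $n^{1+1/(2d+1)}\log^{O(1)}n$, provided that the points are independent and their densities on the unit cube lie between two positive constants. The output is optimal for every input, and only the time bound depends on the distribution.

**Key Words.** Euclidean matching, Moat packing, Blossom algorithm, Probabilistic analysis.

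## 1. Introduction

Let $X$ be a set of $n$ points in a cube in $\mathbf R^d$, where $n$ is even, and let $|uv|$ denote Euclidean distance. The *Euclidean matching problem* is to partition $X$ into pairs of minimum total length $L(X)$. A *packing* is a nested family of odd subsets $S$ of $X$ with widths $y_S\ge0$ such that

$$(1.1)\qquad \sum_{S:\ |S\cap\{u,v\}|=1}y_S\le|uv|\qquad\text{for all }u,v\in X.$$

Every perfect matching has an edge leaving each odd set, so $\sum_S y_S\le L(X)$. Jünger and Pulleyblank (1995) deduced from the work of Edmonds (1965) that equality can be attained. They also showed how to draw a packing as nonoverlapping disks around the points and moats around the larger sets.

Because exact algorithms were slow, Jünger and Pulleyblank gave $O(n\log n)$ heuristics for both problems. On uniform random points in the square, their matchings were about 6% longer than the optimum, and their packings certified a gap of about 22%. We ask how much time is needed to close this gap completely on the same instances.

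For points in the plane, Vaidya (1989) gave an exact algorithm with running time $O(n^{5/2}\log^4n)$. Varadarajan (1998) improved this to $O(n^{3/2}\log^5n)$, which is still the standard bound (see de Berg *et al.*, 2026). The exponent $3/2$ remains even if we are given a sparse graph containing the optimum. It occurs in the scaling algorithms of Gabow and Tarjan (1991) and Duan *et al.* (2018), and in the algorithm of Lipton and Tarjan (1980) for planar graphs.

Nearly linear time suffices for a $(1+\varepsilon)$-approximation with fixed $\varepsilon$ (Arora, 1998; Varadarajan and Agarwal, 1999). The almost linear algorithm announced by OpenAI (2026) is for unweighted graphs. Exact codes run much faster in practice than their worst-case bounds suggest (Cook and Rohe, 1999; Arkhipov and Kolmogorov, 2026), but we know of no earlier proof of an exponent below $3/2$ for random points. For the bipartite problem, Gattani *et al.* (2023) obtained the exponent $7/4$ for random points in the plane.

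Our main result, Theorem 4.6, is that an optimum matching and an optimum packing can be found in expected time
$$\tilde O\bigl(n^{1+1/(2d+1)}\bigr),$$
which is $\tilde O(n^{6/5})$ in the plane. We assume that $d\ge2$ is fixed and that the points are independent. Each point may have its own density on the unit cube, with values between fixed constants $0<\alpha\le\beta$. The symbol $\tilde O$ hides a power of $\log n$ and constants depending on $d,\alpha,\beta$. Arithmetic operations, square roots, and comparisons take unit time. We do not improve the worst-case bound.

In Section 2 we view Edmonds's algorithm as a process in which moats grow with time, and simulate it by repeatedly halving the time interval. For each interval we pass to a smaller graph, every edge of which has its *tenacity* close to that interval. In Section 3 we turn the result into a packing which satisfies (1.1) for all pairs of points. In Section 4 we prove two facts about random points at unit density. First, an interval of length $\lambda$ contains $\tilde O(\lambda n)$ tenacities on average, so a unit of time can be simulated in nearly linear time. Second, with high probability only $\tilde O(n/T^{2d})$ points are still unmatched at the time $T\approx n^{1/(2d+1)}$ at which we end the simulation.

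Several ingredients have earlier counterparts. Halving time while deleting and contracting edges is the method of Eppstein (1994) for spanning trees. Tenacity is a weighted form of a notion of Micali and Vazirani (1980). The description of dual solutions by alternating distances goes back to Sebő (1990) and Cygan *et al.* (2015). Our count of tenacities is related to the isolation lemma of Mulmuley *et al.* (1987) and to the analysis of flows by Brunsch *et al.* (2015), both of which require independent edge costs. The bound on unmatched points adapts the sign-flipping argument used for interface energies in spin glasses (see Arguin *et al.*, 2014). For related bounds on the fluctuations of $L(X)$, see Rhee (1994) and Feng (2026).

## 2. A Primal–Dual Algorithm

Our method starts with a trial run of the moat-growing process over a time interval, in which no augmentation is made. This identifies a subgraph containing all the augmenting paths which will be needed. In this subgraph we contract the blossoms which lie too deep to be opened during the interval. We treat the two halves of the interval recursively, and then repair the dual solution so that it fits the rest of the graph.

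We first fix the terminology. Let $H=(V,E)$ be a graph with real edge costs $c$, in which parallel edges are allowed. A *certificate* consists of a matching $M$, a nested family of odd sets called *blossoms*, and a width $y_S$ for each blossom. All singletons are blossoms, and their widths $y_v$ may be negative. The other, *nontrivial*, blossoms have nonnegative widths.

The *depth* of a node is $\rho(v)=\sum_{S\ni v}y_S$. For a set $U$ of at least two nodes, let $\kappa(U)=\sum_{S\supseteq U}y_S$. We require the following.

(2.1) Every edge $uv$ satisfies $\rho(u)+\rho(v)-2\kappa(uv)\le c(uv)$. It is *tight* if equality holds. The edges of $M$ are tight.

(2.2) The maximal proper subblossoms of a nontrivial blossom $S$ are joined in an odd cycle by tight edges, called *cycle edges*. The matching has $(|S|-1)/2$ edges inside $S$, all of them cycle edges of $S$ or of its subblossoms.

The cycle edges inside $S$ form a 2-edge-connected graph on $S$. For each $v\in S$ they contain a perfect matching of $S-v$ which satisfies (2.2) for $S$ and its subblossoms. It can be found in linear time, and we call this *rematching $S$ at $v$*. Every cycle edge inside $S$ belongs to one of these matchings.

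Let $V(N)$ be the set of nodes covered by a matching $N$. The other nodes are *free*. Summing (2.1) over $N$ gives

$$(2.3)\qquad c(N)-\sum_{v\in V(N)}\rho(v)\ \ge\ -\sum_S(|S|-1)y_S\ =\ c(M)-\sum_{v\in V(M)}\rho(v).$$

Equality holds if $N$ is *tight*, that is, if it can replace $M$ in (2.1) and (2.2).

A certificate is a *state at time $t$* if $\rho(v)\le t$ for all $v$, with equality at the free nodes. By (2.3), $M$ then minimizes $c(N)+t\,|V\setminus V(N)|$ over all matchings. We say that $M$ is *optimal at time $t$*.

Edmonds's *search* starts from a certificate and grows alternating trees of tight edges from all free nodes, treating maximal blossoms as single nodes. It raises the widths of the outer maximal blossoms and lowers those of the inner ones, all at unit rate. It forms a new blossom when a tight edge joins two outer blossoms of one tree, and it expands nontrivial inner blossoms of width zero. It stops when a tight edge joins outer blossoms of different trees, or when a prescribed *duration* has elapsed.

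We use the following standard facts. A search maintains a certificate. Every outer node is the end of an even alternating path from a free node, and exchanging this path gives a tight matching. When two trees meet we obtain an augmenting path with the same property. A search takes time $O(m\log m)$, where $m=|V|+|E|$ (Galil *et al.*, 1986).

*Edmonds's algorithm* alternates searches and augmentations, and turns a state at time $t$ into a state at any later time. The cost of an alternating path $P$ is $c(P\setminus M)-c(P\cap M)$. An augmentation at time $s$ uses a cheapest augmenting path, and this path has cost $2s$.

Let $f(v)$ be the least cost of an even alternating path from a free node to $v$. It is zero if $v$ is free, and infinite if there is no such path. The *tenacity* of an edge is
$$\tau(uv)=\tfrac12\bigl(f(u)+f(v)+c(uv)\bigr).$$
Both quantities depend only on $H$ and $M$. In a state at time $t$, (2.3) and (2.1) give

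$$(2.4)\qquad f(v)\ge t-\rho(v),\qquad \tau(uv)\ge t-\kappa(uv).$$

Finally, we call the passage from $y$ to $y'$ a *$\delta$-change* if every node satisfies

$$(2.5)\qquad \rho'(v)\ge\rho(v)-\delta,\qquad y'_v\ge\min\{y_v,\ \rho(v)-\delta\}.$$

A search of duration $\delta$ is a $\delta$-change, since $y_v$ changes only while $\{v\}$ is maximal, and then $y_v=\rho(v)$. A $\delta$-change followed by a $\delta'$-change is a $(\delta+\delta')$-change.

The algorithm uses two auxiliary searches. The first imposes upper bounds on the depths.

**LEMMA 2.1.** *Suppose that the matching $M$ of a certificate minimizes*
$$\Phi_p(N)=c(N)+\sum_{v\notin V(N)}p(v)$$
*for given numbers $p(v)$. Suppose also that $\rho\le p+\delta$ everywhere, where $\delta\ge0$, and that $\rho\ge p$ at the free nodes. Then one search gives a certificate for $M$ with $\rho'\le p$ everywhere and $\rho'=p$ at the free nodes. This is a $\delta$-change, and $\rho'\le\rho+\delta$.*

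PROOF. Match each free node $v$ to a new pendent node $v^*$ by a tight edge. Attach to every $v\in V$ a new free node $v^\circ$ of width $-\delta$, by an edge of cost $p(v)$. This gives a certificate. Run a search of duration $\delta$. The new nodes have degree one, so they enter no nontrivial blossom. After time $s$, every $v^\circ$ has depth $s-\delta$.

Suppose that an augmenting path from $u^\circ$ to $v^\circ$ is found at a time $s<\delta$. It contains no starred node. Exchanging it gives a matching $N$ of $H$ with $V(N)=V(M)-u-v$. Equality in (2.3) gives
$$c(N)+p(u)+p(v)-c(M)=2(s-\delta)<0,$$
contrary to the hypothesis. Hence the search runs for the full duration, and then (2.1) for $vv^\circ$ says that $\rho'(v)\le p(v)$.

The depth of an originally free node $v$ falls only while $v^*$ is outer. At such a moment, consider the even path from some $u^\circ$ to $v^*$. If $u=v$, then $vv^\circ$ is tight, so $\rho(v)\ge p(v)$. Otherwise the exchange gives a matching $N$ of $H$ with $V(N)=V(M)-u+v$, and
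$$p(v)\le c(N)+p(u)-c(M)=\rho(u^\circ)+\rho(v)\le\rho(v).$$
Thus $\rho(v)$ never falls below $p(v)$. Now delete the new nodes. □

We call this operation LOWER$(p,\delta)$.

The second search is the *probe*. It starts from a state at time $t$ and has duration $\eta=t'-t$. Add a node $r$ of width $t$. For each free node $v$, add a node $v^*$ of width zero and edges $vv^*$ and $rv^*$ of cost $t$, and put $vv^*$ into the matching. Now $r$ is the only free node, so a search of duration $\eta$ makes no augmentation.

Let $\hat\rho,\hat\kappa$ be the resulting values, so that $\hat\rho(r)=t'$. Let $B^+$ be the maximal blossom containing $r$, and let $B=B^+\cap V$. We define $H_1=(B,E_1)$ by
$$E_1=\{uv\in E:\ u,v\in B,\ c(uv)\le\hat\rho(u)+\hat\rho(v)\}.$$

Every edge of $H$ inside $B$ which is tight after the probe belongs to $E_1$. No matching edge leaves a blossom containing $r$. Since $v^*$ has degree two, every nontrivial blossom containing $v^*$ contains $r$.

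**LEMMA 2.2.**

(i) *For all $v\in V$ we have $t'-f(v)\le\hat\rho(v)\le\rho(v)+\eta\le t'$. In particular, $\hat\rho=t'$ at the free nodes.*

(ii) *If $v\in B$, then $\hat\rho(v)=t'-f(v)$, and $f(v)$ is attained by a path in $H_1$.*

(iii) *Every component of $H_1$ contains at least two free nodes.*

(iv) *Let $M'$ be optimal at time $t'$ in $H_1$. Then $M'$ minimizes $\Phi_{\hat\rho}$ in $H_1$, and $\hat\rho=t'$ at its free nodes.*

PROOF. An even alternating path from a free node $u$ to $v$ can be preceded by $r,u^*$ at no cost. So (2.3) gives the first inequality of (i). The second holds because depths rise at most at unit rate.

For (ii), rematch $B^+$ at $v$. The new matching is tight, so its cost exceeds the old cost by $t'-\hat\rho(v)$. The two matchings differ in alternating cycles, which have nonnegative cost, and in a path $r,u^*,u,\dots,v$ of cycle edges. The part from $u$ to $v$ lies in $H_1$ and has cost at most $t'-\hat\rho(v)$.

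For (iii), at least two cycle edges inside $B^+$ leave each component of $H_1$, and they must have the form $vv^*$.

For (iv), restrict $M$ to $B$ and let $N$ be any matching of $H_1$. Then $\Phi_{\hat\rho}(N)-\Phi_{\hat\rho}(M)$ is a sum of contributions from the components of $M\triangle N$. An even path contributes a nonnegative amount by (i). So does a cycle, or a path which begins and ends with edges of $M$, by (2.3) for the probe. Let $N^*$ be obtained from $M$ by exchanging only the remaining components, which are augmenting paths. Its free nodes are free in $M$, and therefore
$$\Phi_{\hat\rho}(N)\ge\Phi_{\hat\rho}(N^*)=\Phi_{t'}(N^*)\ge\Phi_{t'}(M')\ge\Phi_{\hat\rho}(M').$$
For $N=M'$ equality holds throughout, which gives the last assertion. □

We can now describe the recursive procedure. Fix a rational number $\eta_0>0$.

**Procedure ADVANCE$(H,h)$**

*Input:* A state of $H$ at time $t$ and an integer $h\ge0$.

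*Output:* A state of $H$ at time $t'=t+\eta$, where $\eta=2^h\eta_0$.

1. If $h=0$, run Edmonds's algorithm until time $t'$ and return.

2. (Probe.) Run a probe of duration $\eta$, obtaining $\hat\rho$, $B$, and $H_1$. On $V\setminus B$, keep $M$ and the blossoms and widths of the probe. If $B$ is empty, return.

3. (Restrict.) On $H_1$, keep $M$ and the blossoms of the probe which are contained in $B$, with their widths. Apply LOWER$(t,\eta)$ in $H_1$.

4. (Contract.) Call a blossom *frozen* if it is maximal among the nontrivial blossoms $S$ with $\kappa(S)\ge5h\eta$. Contract each frozen $S$ to a node $x$ of depth $\rho(x)=\max_{u\in S}\rho(u)$, keeping the widths of the blossoms which properly contain $S$. Add $\rho(x)-\rho(u)$ to the cost of every edge which leaves $S$ at $u$. Call the resulting graph $H_2$.

5. (Recurse.) Call ADVANCE$(H_2,h-1)$ twice in succession.

6. (Expand.) Replace each contracted node $x$ by its blossom $S$, changing $y_S$ by the amount by which $y_x$ has changed. Rematch $S$ at the end of its matching edge, or at a node of greatest depth if $x$ is free.

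7. (Repair.) Apply LOWER$(\hat\rho,2\eta)$ in $H_1$. Return the result, together with the part kept in Step 2.

**THEOREM 2.3.** *ADVANCE returns a state at time $t'$. It performs a $(5h+1)\eta$-change and raises no depth by more than $\eta$. If $h\ge1$, it takes time $O(m\log m)$ apart from the recursive calls.*

PROOF. The time bound is immediate. We prove the other assertions by induction on $h$, the case $h=0$ being clear.

The nontrivial blossoms containing $r$ have total width at most $\eta$. Dropping them in Step 3 preserves (2.1), because its left side is the total width of the blossoms which the edge leaves. No matching edge, and no cycle edge of a remaining blossom, leaves a dropped blossom. So we obtain a certificate for $H_1$ by an $\eta$-change. Its depths are at most $\hat\rho\le t'$, and are at least $t$ at the free nodes. The matching is optimal at time $t$ in $H_1$. Hence Lemma 2.1 applies and gives a state at time $t$.

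Contraction preserves $\kappa(uv)$ and $c(uv)-\rho(u)-\rho(v)$ for every surviving edge, so it gives a state of $H_2$. For a frozen blossom $S$ with node $x$, we have $y_x-y_S=\rho(x)-\kappa(S)$. Together, the two recursive calls perform a $(5h-4)\eta$-change. By (2.5), the new width of $S$ is therefore at least
$$\min\{y_S,\ \kappa(S)-(5h-4)\eta\}\ge0.$$
Thus Step 6 gives a state of $H_1$ at time $t'$.

Its depths are at most $\hat\rho+2\eta$, since Steps 3 and 5 each add at most $\eta$. By Lemmas 2.2(iv) and 2.1, Step 7 gives a state of $H_1$ at time $t'$ in which $\rho'\le\hat\rho$.

It remains to check (2.1) for an edge $uv\notin E_1$ which meets $B$. If both ends are in $B$, then $c(uv)>\hat\rho(u)+\hat\rho(v)$. If only one is, then $\hat\kappa(uv)=0$, and so $c(uv)\ge\hat\rho(u)+\hat\rho(v)$. In either case (2.1) follows from $\rho'\le\hat\rho$. By Lemma 2.2(i), the union is a state at time $t'$, and no depth has risen by more than $\eta$.

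On $B$, the changes in Steps 2, 3, 5, and 7 add up to $\eta+2\eta+(5h-4)\eta+2\eta=(5h+1)\eta$. Outside $B$ we have an $\eta$-change. □

To bound the sizes of the graphs $H_2$, we show that they can be described in terms of the original graph, however deep the recursion has gone.

Call a graph *generic* if $1$ and its edge costs are linearly independent over the rationals. If $H$ is generic, then so are $H_1$ and $H_2$. Indeed, by (2.3) each amount added in Step 4 is the difference between the costs of two matchings inside a frozen blossom.

In a generic graph there is a unique optimal matching $M_t$ at each rational time $t\ge0$. We write $f_t$ and $\tau_t$ for the functions it defines. No tenacity is a positive rational number.

For rational $t<t'$, let $W_H(t,t')$ be the graph formed by the edges with $\tau_t\le t'$. Let $K_H(t,t')$ be the union of those of its components which contain at least two free nodes of $M_t$.

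**LEMMA 2.4.** *If $H$ is generic, then every probe from time $t$ to time $t'$ produces $H_1=K_H(t,t')$.*

PROOF. By Lemma 2.2(ii), $E_1$ consists of the edges of $W_H(t,t')$ inside $B$. For any edge $uv$ of $W_H(t,t')$, Lemma 2.2(i) and (2.1) give
$$t'>\tau_t(uv)\ge t'-\hat\kappa(uv),$$
so $\hat\kappa(uv)>0$. Hence each component of $W_H(t,t')$ lies in a maximal blossom of the probe. A blossom which does not contain $r$ contains at most one free node of $M_t$, since such a node is matched to a starred node outside it. The result now follows from Lemma 2.2(iii). □

**LEMMA 2.5.** *Consider a call on a generic graph $H$ for the interval $[t,t']$, and let $t\le s<s'\le t'$, all four times being rational. Every edge of $K_{H_2}(s,s')$ belongs to $K_H(s,s')$ and has the same tenacity $\tau_s$ in both graphs. Moreover, $|M_{s'}|-|M_s|$ is the same in both graphs.*

PROOF. We first show that an augmentation of Edmonds's algorithm does not decrease $f$. Let it change $M$ to $M'$ and cover the nodes $a,b$. Let $v$ be covered by $M$, and let $N$ be obtained from $M'$ by exchanging a cheapest even path from a free node $u$ to $v$. Then $M\triangle N$ consists of cycles and two paths, whose ends are $u,v,a,b$. The path ending at $v$ costs at least $f(v)$. The other is an augmenting path for $M$, and costs at least $c(M')-c(M)$. Hence $c(N)-c(M')\ge f(v)$, as claimed.

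It follows that tenacities do not decrease with time, while the set of free nodes shrinks. So $K_H(s,s')\subseteq K_H(t,t')=H_1$.

Next, consider an augmentation in $H$ at a time $\sigma\in[t,t']$. The two parts of the path on either side of an edge show that the edge has tenacity at most $\sigma$ just before the augmentation. Hence the path lies in $W_H(t,t')$. It joins two free nodes of $M_t$, so it lies in $H_1$. Thus $M_s$ agrees with $M_t$ outside $H_1$, and its restriction to $H_1$ is the optimal matching of $H_1$ at time $s$.

Passing from $H$ to $H_1$ can therefore only increase $f_s$. By Lemmas 2.2(ii) and 2.4, it leaves $f_s$ unchanged on $K_H(s,s')$. Consequently $K_{H_1}(s,s')=K_H(s,s')$, with the same tenacities.

Finally, start from the state of $H_1$ produced in Step 3. Run Edmonds's algorithm until time $s$, and then run a probe until time $s'$. The total duration is at most $\eta$, and $\kappa(S)$ changes at most at unit rate for each frozen $S$. So no frozen blossom is expanded, and the same steps form a run on $H_2$. The two runs have corresponding augmentations and corresponding sets $B$. They also have the same values of $c(uv)-\hat\rho(u)-\hat\rho(v)$. By Lemmas 2.2(ii) and 2.4, the edges of $K_{H_2}(s,s')$ are those of $K_{H_1}(s,s')$ which survive contraction, and their tenacities are unchanged. □

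**THEOREM 2.6.** *Let ADVANCE be applied to a generic graph $G$ at a rational time. Consider any of the resulting calls, with parameter $h\ge1$ and interval $[t,t+\eta]$. Its graph $H_2$ has no isolated nodes, and every edge $e$ of $H_2$ satisfies*
$$t-5h\eta\le\tau_t(e)\le t+\eta,$$
*where the tenacity is computed in $G$.*

PROOF. A frozen blossom contains at most one free node, so the first assertion follows from Lemma 2.2(iii).

An edge $e$ which survives contraction has $\kappa(e)<5h\eta$ in the state produced by Step 3. By (2.4), its tenacity in $H_1$ is at least $t-5h\eta$. By Lemma 2.2(ii), this is also its tenacity in the input graph $H$ of the call, and it is at most $t+\eta$. Since $e$ lies in $K_H(t,t+\eta)$, repeated application of Lemma 2.5 shows that it has the same tenacity in $G$. □

## 3. Individual Optimality Guarantees

We wish to run the algorithm on a sparse graph and still obtain a packing which is feasible for all pairs of points. In this section we give an easily checked condition under which this is possible.

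Scale the cube to have volume $n$. For large $n$, divide it into equal cubical *cells* of side $b$, where $\log n\le b\le2\log n$. Call a point of $X$ *isolated* if no other point lies within distance $1/\log n$ of it. We say that $X$ is *regular* if every cell contains at most $\log^{d+1}n$ points, at least five of which are isolated.

Fix $x_0\in X$, and let $V=X-x_0$ and $\ell=320d\log^3n$. Let $G$ be the graph on $V$ which joins all pairs at distance at most $\ell$, with the distances as costs. Using the cells, we can test regularity in time $\tilde O(n)$. If $X$ is regular, then $G$ has $\tilde O(n)$ edges and can be constructed within the same time.

**LEMMA 3.1.** *If $X$ is regular and $v_0\in V$, then every minimum-length perfect matching of $V-v_0$ is contained in $G$.*

PROOF. Let $uv$ be a longest edge of such a matching, and suppose that $D=|uv|>\ell$. There is an isolated point $x\notin\{x_0,v_0,u,v\}$ within distance $R=b\sqrt d$ of the midpoint of $uv$. Let $x'$ be its partner and let $s=|xx'|$, so that $1/\log n\le s\le D$.

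Put $\psi(a)=\sqrt{D^2+4a^2}-D$. By the parallelogram law, a point $z$ within distance $a$ of the midpoint satisfies $|uz|+|zv|\le D+\psi(a)$. Neither of the two other ways of pairing $u,v,x,x'$ is shorter. Adding the two resulting inequalities gives
$$2s\le\psi(R)+\psi(R+s).$$
On $[0,2D]$ we have $\psi'\le8/\sqrt{17}<1.95$. Therefore
$$s\le40\,\psi(R)\le80R^2/D<1/\log n,$$
a contradiction. □

In particular, $G-v$ has a perfect matching for every $v$, and so $G$ is connected. If Edmonds's algorithm is run on $G$ for long enough, only one free node remains, and $f$ is finite everywhere. By (2.4) and (2.1), all depths and all values $\kappa(uv)$ on edges then tend to infinity. So the last search eventually makes $V$ itself a blossom. The same is true for the complete graph on $V$.

**LEMMA 3.2.** *Let $X$ be regular. A certificate for $G$ in which $V$ is a blossom satisfies (2.1) for all pairs of points of $V$, and all its singleton widths are nonnegative. The same conclusion holds, without regularity, for such a certificate for the complete graph on $V$.*

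PROOF. Let $\rho,\kappa$ belong to the certificate for $G$. Let $\rho',\kappa'$ belong to a certificate for the complete graph in which $V$ is a blossom. By (2.3), rematching $V$ at $v$ gives an optimum perfect matching of $V-v$ in the respective graph. Its length is a constant minus the depth of $v$. By Lemma 3.1 the two lengths agree, so $\rho-\rho'$ is constant. After raising the width of $V$ in one certificate, we may assume that $\rho=\rho'$.

Every cycle edge $e$ of the second certificate lies in one of these optimum matchings, and hence in $G$. It is tight in the second certificate and feasible in the first, so $\kappa(e)\ge\kappa'(e)$. Two points $u,v$ are joined by a path of such edges inside the smallest blossom of the second certificate which contains them. Since the blossoms are nested,
$$\kappa(uv)\ge\min_e\kappa(e)\ge\min_e\kappa'(e)\ge\kappa'(uv),$$
where $e$ ranges over this path. This proves (2.1) for $uv$.

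Now let $S$ be the smallest nontrivial blossom containing $v$, and let $vw,vw'$ be the two edges at $v$ of its odd cycle. Then $\kappa(vw)=\kappa(vw')=\kappa(ww')=\rho(v)-y_v$. Hence
$$|vw|+|vw'|=2y_v+\rho(w)+\rho(w')-2\kappa(ww')\le2y_v+|ww'|,$$
and the triangle inequality gives $y_v\ge0$. □

We refer to the complete algorithm as TIDE.

**TIDE (Tenacity Interval DEcomposition)**

*Input:* An even cardinality set $X$ of points in a cube in $\mathbf R^d$.

*Output:* A perfect matching and a packing.

1. Start with the empty matching, only trivial blossoms, and all widths zero. If $n$ is below a suitable constant or $X$ is not regular, take the complete graph on $V$ and go to Step 3.

2. Let $T=\lceil n^{1/(2d+1)}\rceil$, $h_0=\lceil4\log_2n\rceil$, and $\eta_0=2^{-h_0}$. Call ADVANCE$(G,h_0)$ $T$ times in succession, obtaining a state at time $T$.

3. Continue with Edmonds's algorithm until $V$ is a blossom. Set $y_V=0$.

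4. Choose $q\in V$ minimizing $|x_0q|-\rho(q)$, and let $y_{x_0}$ be this minimum. Rematch $V$ at $q$ and add the edge $x_0q$.

5. If $y_{x_0}=-a<0$, set $y_{x_0}=0$ and remove a total width of $a$ from the blossoms containing $q$, starting with the outermost.

Step 5 is the correction of a negative radius used by Jünger and Pulleyblank (1995).

**THEOREM 3.3.** *For every input, TIDE returns a perfect matching and a packing whose total width equals the length of the matching. Hence both are optimal.*

PROOF. The case $n=2$ is trivial. Otherwise, after Step 4, (1.1) holds for all pairs by Lemma 3.2 and the choice of $y_{x_0}$. Every matching edge is tight, and exactly one matching edge leaves each blossom. So the total width equals the length of the matching. Only $y_{x_0}$ can be negative.

Step 5 can be carried out because $\rho(q)=|x_0q|+a$, and it preserves the total width. It preserves (1.1) for $x_0q$ and for pairs in $V$. For a pair $x_0v$ with $v\ne q$, the left side of (1.1) becomes $\rho(v)-\min\{a,\kappa(vq)\}$, in terms of the old values. This is unchanged if $\kappa(vq)\ge a$. Otherwise,
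$$\rho(v)-\kappa(vq)\le|vq|-\rho(q)+\kappa(vq)\le|x_0v|-a+\kappa(vq)<|x_0v|.\qquad\square$$

## 4. Running Time on Random Problems

Let $X=\{X_1,\dots,X_n\}$ consist of independent points in the cube of volume $n$, with densities between $\alpha/n$ and $\beta/n$. We take $x_0=X_n$. A probability is *negligible* if it is $O(n^{-C})$ for every constant $C$.

With probability one, $G$ is generic. Indeed, a nontrivial rational combination of $1$ and the distances is analytic on the connected set of tuples of distinct points. It is not identically zero, because any distance occurring in it creates a singularity where its two points coincide.

**LEMMA 4.1.** *The probability that $X$ is not regular is negligible.*

PROOF. By Chernoff's bound, we may assume that a given cell contains between $\alpha b^d/2$ and $2\beta b^d$ points. Condition on their indices. The points are then independent, with densities at most $\beta/(\alpha b^d)$.

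Reveal them in turn. Call one *bad* if it is within distance $1/\log n$ of an earlier one or of the boundary of the cell. Given the earlier points, this has probability $o(1)$. So, except with negligible probability, at most a fraction $5^{-d}$ are bad. Each bad point is within distance $1/\log n$ of at most $3^d$ good points. Hence at least half of the points in the cell are isolated. □

We next count the tenacities in a short interval. The idea is to move one point and show that the tenacity moves with it. This fails when certain points are nearly collinear, so we must show that it seldom fails for all nearby points at once.

Fix a rational $t\ge0$ and an edge $e=uv$ of $G$ with finite tenacity, and write $M=M_t$. Let $N_u$ be the cheapest matching of size $|M|$ which misses $u$ and covers $V(M)-u$. Define $N_v$ similarly. Since $M$ has no alternating cycle of negative cost, $c(N_u)=c(M)+f_t(u)$. Thus

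$$(4.1)\qquad 2\tau_t(e)=|uv|+c(N_u)+c(N_v)-2c(M).$$

Let $\Gamma_x$ be the gradient of the right side with respect to the position of a point $x$, the three matchings being held fixed. Let $w$ be the partner of $u$ in $N_v$, and let $z$ be the partner of $v$ in $N_u$, when these exist. The *witnesses* of $e$ are $u$ and $v$, and also $w$ if $w=z$. Let $\theta(e)\le4$ be the largest value of $|\Gamma_x|$ at a witness.

Call a set *$\theta$-flat* if it contains three points within distance $\ell\theta$ of a line, or four points within distance $3\ell\sqrt\theta$ of a line.

**LEMMA 4.2.** *Suppose that $\theta(e)\le\theta\le1/100$, and let $x$ be any witness of $e$. Then the points of $V-x$ within distance $2\ell$ of $x$ form a $\theta$-flat set.*

PROOF. It suffices to find four points within $\ell\theta$ of a line, or five within $3\ell\sqrt\theta$ of a line, all within distance $2\ell$ of each witness.

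Let $[p,q]$ be the unit vector from $p$ toward $q$, and let $p'$ be the partner of $p$ in $M$. Omitting terms whose points do not exist, we have
$$-\Gamma_u=[u,v]+[u,w]-2[u,u'].$$
If $w$ did not exist, then $|\Gamma_u|\ge1$. So $w$ exists, and likewise $z$.

If $u$ is free or $u'\in\{v,w\}$, then $|\Gamma_u|\le\theta$ places $w$ within $\ell\theta$ of the line $uv$. In this case we call $u$ *sharp*. Otherwise, take the inner product with $[u,u']$. It shows that both $[u,v]$ and $[u,w]$ are within $\sqrt{2\theta}$ of $[u,u']$. Then $w$ and $u'$ are within $3\ell\sqrt\theta$ of the line $uv$, and we call $u$ *blunt*. The same terminology applies to $v$.

*Case 1: $w\ne z$.* If $u$ and $v$ are both sharp, take $u,v,w,z$. Otherwise, we may assume that $u$ is blunt. If $u'\ne z$, take $u,v,w,z,u'$.

Suppose that $u'=z$. Then $v$ is not free, for otherwise $N_v=M$ and $u'=w$. Also $v'\notin\{u,z\}$, so $v$ is blunt. If $v'\ne w$, take $u,v,w,z,v'$.

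There remains the possibility that $M$ contains both $uz$ and $vw$. Then $N_v-uw+vw$ is a candidate for $N_u$, and $N_u-vz+uz$ is a candidate for $N_v$. Adding the two resulting inequalities gives
$$|uw|+|vz|\le|uz|+|vw|.$$
This contradicts the uniqueness of the optimal matching $M$.

*Case 2: $w=z$.* If $p$ is any vertex of the triangle $uvw$ and $q_1,q_2$ are the other two, then
$$-\Gamma_p=[p,q_1]+[p,q_2]-2[p,p'].$$
So the angle at a free vertex exceeds $179^\circ$, and the angle at a matched vertex is less than $17^\circ$. Hence exactly one vertex is free.

The other two vertices are the ends of the longest side. They are not matched to each other, since matching one of them to the free vertex would be cheaper. Their partners are therefore two further points. By the inner product calculation above, all five points lie within $3\ell\sqrt\theta$ of the line through the longest side. □

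**LEMMA 4.3.** *Let $t\ge0$ be rational and let $I$ be a fixed interval of length $\lambda\ge n^{-5}$. The expected number of edges $e$ of $G$ with $\tau_t(e)\in I$ is $\tilde O(\lambda n)$, uniformly in $t$ and $I$.*

PROOF. Since $G$ has $\tilde O(n)$ edges on average, we may assume that $\lambda\le1/100$. Cover the cube by $O(n)$ cubes $Z$ of side $\ell$, and let $Z^+$ be the concentric cube of side $5\ell$. Let $Y$ be a fixed subcollection of the random points, and put $\nu=1+|Y\cap Z^+|$. Then

$$(4.2)\qquad \mathbf E\bigl[\nu^5;\ Y\cap Z^+\text{ is }\theta\text{-flat}\bigr]=\tilde O(\theta).$$

To see this, order a flat triple or quadruple along its line. The middle point of a triple is within $2\ell\theta$ of the segment joining the outer two. Both middle points of a quadruple are within $6\ell\sqrt\theta$ of that segment. Since $d\ge2$, the expected number of flat triples and quadruples in $Z^+$ is $\tilde O(\theta)$. Conditioned on any one of them, $\nu^5$ has expectation $\tilde O(1)$.

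By Lemma 4.2 and (4.2), the expected number of edges with $\theta(e)\le\lambda$ is $\tilde O(\lambda n)$. We divide the other edges into $O(\log n)$ classes of the form $\theta<\theta(e)\le2\theta$. In each class, we charge an edge to a witness $x$ with $|\Gamma_x|>\theta$.

Fix an index $i$ and a cube $Z$. Condition on $Y=V-X_i$, and let $x=X_i$ vary in $Z$. There are at most $\nu^2$ choices for an edge $e$ having $x$ as a witness. There are at most $\nu^3$ choices for the partners of $x$ in $M$, $N_u$, and $N_v$, including the choice of no partner.

Once these choices are made, the remaining edges of the three matchings do not depend on the position of $x$. Indeed, the rest of $M$ is the optimal matching at time $t$ on the points of $Y$ other than the partner of $x$. This determines $|M|$ and $V(M)$. The rest of $N_u$ is then the cheapest matching of a prescribed size, on a prescribed subset of $Y$, which covers a prescribed set. The same holds for $N_v$.

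For each choice, (4.1) therefore agrees with a fixed function
$$g(x)=g_0+\sum_{j\le4}a_j|xp_j|,$$
whose gradient is $\Gamma_x$. Wherever $|\nabla g|>\theta$, some partial derivative exceeds $\theta/\sqrt d$ in absolute value. On a line parallel to the corresponding axis, this condition defines a semialgebraic set of bounded complexity. That set is a union of $O(1)$ intervals, on each of which $g$ is monotone. Integrating over the lines gives
$$\operatorname{vol}\{x\in Z:\ g(x)/2\in I,\ |\nabla g(x)|>\theta\}=O(\ell^{d-1}\lambda/\theta).$$

If $2\theta\le1/100$, then by Lemma 4.2 there is no charge unless $Y\cap Z^+$ is $2\theta$-flat. This is a condition on $Y$ alone. So, by (4.2), the expected charge for given $i$ and $Z$ is
$$\frac\beta n\cdot O(\ell^{d-1}\lambda/\theta)\cdot\tilde O(\theta)=\tilde O(\lambda/n).$$
If $2\theta>1/100$, the same bound follows from $\mathbf E\nu^5=\tilde O(1)$. Now sum over $i$, $Z$, and the classes. □

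The next lemma shows that the recursion can stop after $O(\log n)$ levels.

**LEMMA 4.4.** *The probability that two augmentations of Edmonds's algorithm on $G$ occur within time $\eta_0$ of each other is $\tilde O(n^2\eta_0)$.*

PROOF. Let $C_j(H)$ be the least cost of a matching with $j$ edges in $H$. The $j$th augmentation occurs at time $(C_j(G)-C_{j-1}(G))/2$. Suppose that the next one follows within time $\eta_0$. Let $x$ be a node which it newly covers, and let $w$ be the partner which $x$ receives. Since $x$ was free until then,
$$0\le|xw|+C_j(G-x-w)-2C_j(G-x)+C_{j-1}(G-x)\le2\eta_0.$$
Given the other points, this confines $x$ to a spherical shell of volume $O(\ell^{d-1}\eta_0)$, which has probability $\tilde O(\eta_0/n)$. There are at most $n^3$ choices for $j$, $x$, and $w$. □

It remains to bound the number of free nodes at time $T$. Removing $k$ points can change $L(X)$ by at most the cost of pairing them, which is $O(k(n/k)^{1/d})$. For random points, the factor $(n/k)^{1/d}$ can be replaced by its square root, even if the $k$ points are chosen after seeing $X$.

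**LEMMA 4.5.** *Except with negligible probability, every nonempty even subset $A$ of $X$ satisfies*
$$|L(X\setminus A)-L(X)|=\tilde O\bigl(|A|\,(n/|A|)^{1/(2d)}\bigr).$$

PROOF. We use two standard facts. For even sets $P,P'$, the triangle inequality gives $|L(P)-L(P')|\le L(P\triangle P')$. Also, any even number $k$ of points in the cube have a perfect matching of length $O(k^{1-1/d}n^{1/d})$.

We may generate each $X_i$ uniformly with probability $\alpha$, and from a residual density otherwise. Condition on the set $Y$ of points of the second kind. We may assume that the number $N$ of uniform points is at least $\alpha n/2$. Replace them by a homogeneous Poisson process with expected size $N$. This process has exactly $N$ points with probability $\Omega(n^{-1/2})$. So it suffices to show that, in the Poisson model, the probability that $X$ is even and violates the bound is negligible, uniformly in $Y$ and $N$.

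The number of Poisson points in a cell $Q$ has mean $\mu$ between $\alpha b^d/2$ and $b^d$. It is even with probability $(1+e^{-2\mu})/2$. At a negligible cost in total variation, we may therefore take the parities $\pi_Q$ to be independent fair bits.

For each cell, sample in advance a configuration $\Xi_Q^0$ conditioned to be even and a configuration $\Xi_Q^1$ conditioned to be odd. Except with negligible probability, they all have $\tilde O(1)$ points. Fix them, and write
$$X(\pi)=Y\cup\bigcup_Q\Xi_Q^{\pi_Q}.$$

Consider the grid graph whose nodes are the cells. We identify sets with their incidence vectors modulo 2. For an edge set $\sigma$ of the grid, let $\partial\sigma$ be the set of cells of odd degree. We may write $\pi=\pi^0+\partial\sigma$, where $\pi^0$ and $\sigma$ are independent and uniformly random. The parity of $|X(\pi)|$ depends only on $\pi^0$. Fix $\pi^0$ so that it is even, and put
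$$F(\sigma)=L\bigl(X(\pi^0+\partial\sigma)\bigr).$$
Changing one bit of $\sigma$ changes the configuration in two adjacent cells only. So it changes $F$ by at most $\gamma=\tilde O(1)$.

Let $\mathcal A$ be a set of $k$ cells, where $k\ge2$ is even. Pair them by a short matching and add the corresponding grid paths modulo 2. This gives an edge set $J$ with
$$\partial J=\mathcal A,\qquad |J|=O(k^{1-1/d}n^{1/d}).$$
Conditioned on the bits outside $J$, the variables $F(\sigma)$ and $F(\sigma+J)$ have the same distribution. In particular, they have the same mean. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr\Bigl[\,|F(\sigma+J)-F(\sigma)|>2\gamma\sqrt{k|J|}\,\log n\Bigr]\le4\exp(-2k\log^2n).$$
There are at most $n^k$ sets of $k$ cells. Hence, except with negligible probability, for all $k$ and all $\mathcal A$,

$$(4.3)\qquad |L(X(\pi+\mathcal A))-L(X(\pi))|=\tilde O\bigl(k^{1-1/(2d)}n^{1/(2d)}\bigr).$$

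Given an even set $A\subseteq X(\pi)$, let $\mathcal A$ be the set of cells which contain an odd number of its points. Then $|\mathcal A|\le|A|$. The symmetric difference of $X(\pi)\setminus A$ and $X(\pi+\mathcal A)$ has $\tilde O(|A|)$ points, and has an even number of them in each cell. Matching it within cells costs $\tilde O(|A|)$. Together with (4.3), this proves the lemma. □

**THEOREM 4.6.** *Fix $d\ge2$ and $0<\alpha\le\beta$. Let $X$ consist of an even number $n$ of independent points in $[0,1]^d$, each with a density between $\alpha$ and $\beta$. Then TIDE finds a minimum-length perfect matching and an optimum packing of disks and moats in expected time $\tilde O(n^{1+1/(2d+1)})$. In the plane, this is $\tilde O(n^{6/5})$.*

PROOF. Correctness is Theorem 3.3. The algorithm always runs in polynomial time, so events of negligible probability do not affect the bound. By Lemma 4.1, we need only count the time spent when $X$ is regular.

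Consider Step 2. The $T$ outermost calls take time $\tilde O(nT)$, apart from their recursive calls. Every other call receives the graph $H_2$ of its parent, and each such graph is passed to two calls.

Fix $h$ with $1\le h\le h_0$. There are $T/\eta$ possible intervals of length $\eta=2^h\eta_0$, and their endpoints are fixed in advance. By Theorem 2.6 and Lemma 4.3, the graph $H_2$ of each interval has expected size $\tilde O(\eta n)$, where the size is counted as zero if no such graph is formed. Summing over the intervals and the $O(\log n)$ values of $h$, we find that all these graphs together have expected size $\tilde O(nT)$. By Theorem 2.3, this bounds the time for all calls with $h\ge1$.

A call with $h=0$ performs one more search than it performs augmentations. By Lemma 2.5, it performs as many augmentations as Edmonds's algorithm on $G$ performs in the same interval. By Lemma 4.4, every one of these numbers is at most one, except with probability $\tilde O(n^{-2})$. Even in the exceptional case, the additional searches take time $\tilde O(n^2)$ in all. So Step 2 takes expected time $\tilde O(nT)$.

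Now let $M$ be the matching at time $T$, let $A\subseteq V$ be its set of free nodes, and let $k=|A|$. This number is odd. Suppose that $k\ge3$, and choose $v\in A$. By Lemma 3.1, $G-v$ has a perfect matching of length $L(V-v)$. Since $M$ is optimal at time $T$,
$$L(V\setminus A)+kT\le c(M)+kT\le L(V-v)+T.$$
Apply Lemma 4.5 to the sets $A+x_0$ and $\{v,x_0\}$. Except with negligible probability, we obtain
$$(k-1)T=\tilde O\bigl(k\,(n/k)^{1/(2d)}\bigr),\qquad\text{and hence}\qquad k=\tilde O(n/T^{2d}).$$

Step 3 performs $(k+1)/2$ searches, each taking time $\tilde O(n)$. Steps 4 and 5 take linear time. The total expected time is therefore
$$\tilde O\bigl(nT+n^2/T^{2d}\bigr)=\tilde O\bigl(n^{1+1/(2d+1)}\bigr).\qquad\square$$

The exponent exceeds one only because of the bound on $k$. For any integer $1\le T\le n$, the same proof gives expected time $\tilde O(n(T+\mathbf E\,k(T)))$, where $k(T)$ is the number of free nodes at time $T$. It remains an open problem whether $\mathbf E\,k(T)=\tilde O(1)$ for some $T=\tilde O(1)$. If so, TIDE with this value of $T$ runs in nearly linear expected time. We have not implemented the algorithm, nor tried to minimize its logarithmic factors.
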